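# A SHORT PROOF OF GRINOLD'S APPROXIMATION THEOREM FOR INFINITE HORIZON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grinold proved, under three assumptions, that a stationary discounted infinite horizon linear program has an optimal solution, and that finite horizon programs approximate both this solution and its value. We give a short, self-contained proof under the same assumptions. Its central step uses one inequality and the connectedness of a set of prices. A separate argument shows that the third assumption can be dropped, as Grinold conjectured.

## 0. INTRODUCTION

This paper gives a new proof of the main theorem of Grinold [6, theorem 2], together with the preliminary theorem on which it depends. The difficulty is that feasible programs may grow arbitrarily fast, so discounting does not control their tails. We treat the accumulated reward as a bank balance and add to it the value of the current state at prices $u$. Whether this net worth stays bounded below turns out to be the same for all admissible $u$. It is then enough to check one convenient choice.

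The data are $m\times n$ matrices $A$ and $K$, column vectors $b,s\in\mathbb R^m$, a row vector $p\in\mathbb R^n$, and a discount factor $0<\alpha<1$. A *program* is a sequence $x=\{x_t\}_{t\ge0}$ of nonnegative vectors in $\mathbb R^n$. It is *feasible*, written $x\in X(s)$, if

$$Ax_0=s,\qquad Ax_t=b+Kx_{t-1}\quad(t\ge1).\tag{1}$$

The infinite horizon problem is to maximize

$$P(x)=\liminf_{T\to\infty}\sum_{t=0}^{T}\alpha^tpx_t\tag{2}$$

over $X(s)$. The supremum is denoted by $V(s)$. A program is *$\alpha$-convergent* if $\sum_t\alpha^tx_t$ converges.

Section one lists Grinold's assumptions I–III. Section two shows, under II and III, that a feasible program with $P(x)>-\infty$ is $\alpha$-convergent. Section three deduces the main theorem: under I–III, the values of Grinold's $T$ period problems decrease to $V(s)$, and a subsequence of their solutions converges to an optimal program. The appendix, which is not needed for that proof, removes III from both results.

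The model, the assumptions and theorems 1 and 2 are from [6], where assumption II is traced to Evers [3]. The journal version of [6] is [7]. Extensions beyond linear programs were given by Grinold [8] and by Flåm and Wets [4]. I have seen only the abstracts of these three later papers, so the following comparison is with [6].

The proof of theorem 1 in [6] studies the radius of convergence of $\sum_t\lambda^tx_t$. It treats positive and zero radius separately, uses two lemmas on series, extracts recession directions from normalized subsequences, and splits again according to the cases of III. Section two replaces all of this, and is the main contribution here.

Section three streamlines Grinold's argument. Its tail aggregation and its loss identity both occur in [6]. Using the identity from the outset removes the dual programs, a further recession argument and the closing $\varepsilon/3$ estimate. Measuring programs by nonnegative value losses, and minimizing their sum, is a standard method of growth theory; see Gale [5] and Brock [2]. The appendix borrows from Blackwell [1] and Jeroslow [9] the idea of following one basic solution as a rational function of a parameter.

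Vector inequalities are componentwise, and $>$ means strict inequality in every component. Prices $u\in\mathbb R^m$ are row vectors, and $e$ is a row of ones. Equation (2) of section 0 is cited elsewhere as (0:2), and similarly for the others.

## 1. ASSUMPTIONS

This section states the hypotheses and merges the cases of the third. Put

$$U_\lambda=\{u\mid u(A-\lambda K)>p\},\qquad U=\bigcup_{0<\lambda\le\alpha}U_\lambda .$$

Each $U_\lambda$ is open and convex. Grinold's assumptions are as follows.

**I:** Some feasible program is $\alpha$-convergent.

**II:** $U_\lambda$ is nonempty for every $0<\lambda\le\alpha$.

**III:** At least one of these conditions is met.

(i) Some $u$ satisfies $uA>p$.

(ii) Some $u\in U$ satisfies $uA\ge p$ or $uA\ge0$.

(iii) Some $u\in U$ satisfies $uAx_t\ge px_t$ or $uAx_t\ge0$ for all $x\in X(s)$ and all $t$.

In [6, section 3] the first alternative of (iii) is written $(v+\lambda uK)x_t\ge0$, with $v=u(A-\lambda K)-p$. This is the same inequality.

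A vector as in (i) belongs to $U_\lambda$ for small $\lambda>0$. Thus every case of III provides a $u\in U$ such that

$$uAx_t\ge\min(0,px_t)\qquad\text{for all }x\in X(s)\text{ and all }t.\tag{1}$$

## 2. THE GROWTH OF FEASIBLE PROGRAMS

This section shows that only $\alpha$-convergent programs matter in the maximization.

**Theorem 1:**

Assume II and III. If $x\in X(s)$ and $P(x)>-\infty$, then $x$ is $\alpha$-convergent.

**Proof:**

The partial sums in (0:2) are bounded below. Hence, for a large enough initial deposit $y_0$, the balances

$$y_t=\alpha^{-t}\Big(y_0+\sum_{k<t}\alpha^kpx_k\Big)$$

satisfy

$$y_t\ge0,\qquad \alpha y_{t+1}=y_t+px_t .\tag{1}$$

For any price vector $u$, define the net worth $w_t(u)=y_t+uAx_t$. Call $u$ *safe* if $\inf_t w_t(u)>-\infty$.

For any $u,u'$ and $0<\lambda\le\alpha$, feasibility and (1) give $\lambda w_{t+1}(u')\le y_t+px_t+\lambda u'(b+Kx_t)$. Equivalently,

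$$w_t(u)\ \ge\ \lambda w_{t+1}(u')+(uA-\lambda u'K-p)x_t-\lambda u'b .\tag{2}$$

Every point of $U_\lambda$ is the center of an open ball in which $uA-\lambda u'K>p$ for all pairs $u,u'$. By (2), if one point of this ball is safe, then all its points are. So the safe points of $U$ form an open set, and so do the unsafe points of $U$.

The set $U$ is connected. Indeed, each $U_\lambda$ is convex and nonempty, so it lies in one component of $U$. A point of $U_\lambda$ also belongs to $U_\mu$ for all $\mu$ near $\lambda$. This component is therefore locally constant in $\lambda$, hence constant on $(0,\alpha]$.

The point $u\in U$ in (1:1) is safe, since $w_t(u)\ge\min(y_t,\alpha y_{t+1})\ge0$. Consequently every point of $U$ is safe.

Now take $u\in U_\alpha$ and put $v=u(A-\alpha K)-p>0$. Set $u'=u$ and $\lambda=\alpha$ in (2), multiply by $\alpha^t$, and sum:

$$\sum_{t<T}\alpha^tvx_t\ \le\ w_0(u)-\alpha^Tw_T(u)+\sum_{t=1}^T\alpha^tub .$$

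The right side is bounded above because $u$ is safe. Since $v>0$ and $x_t\ge0$, the program is $\alpha$-convergent. ∎

## 3. CONVERGENCE OF THE FINITE HORIZON PROBLEMS

This section proves the main theorem by showing that the finite and infinite problems minimize the same nonnegative function.

For $T\ge1$, Grinold's $T$ period problem is

$$\begin{aligned}
\text{maximize}\quad&\sum_{t=0}^T\alpha^tpx_t\\
\text{subject to}\quad&Ax_0=s,\qquad Ax_t=b+Kx_{t-1}\quad(1\le t<T),\\
&(A-\alpha K)x_T=\frac b{1-\alpha}+Kx_{T-1},\qquad x_0,\dots,x_T\ge0 .
\end{aligned}\tag{1}$$

Let $V^T(s)$ be its value. Let $X^T$ be its set of feasible solutions, extended by $x_t=0$ for $t>T$.

**Theorem 2:**

Assume I, II and III. Problem (1) has an optimal solution for every $T$. For any choice of optimal solutions $x^T$ there is a program $x^*$ such that

(i) $x^*$ is $\alpha$-convergent and optimal for the infinite horizon problem;

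(ii) along one subsequence of horizons $T$, $x^T_t\to x^*_t$ for every $t$;

(iii) $V^T(s)$ is nonincreasing in $T$ and converges to $V(s)=\sum_{t=0}^\infty\alpha^tpx^*_t$.

**Proof:**

Put $c=s+\alpha b/(1-\alpha)$. Adding the equations (0:1) for $t<T$, with weights $\alpha^t$, gives

$$(A-\alpha K)\sum_{t<T}\alpha^tx_t=c-\alpha^T\Big(\frac b{1-\alpha}+Kx_{T-1}\Big).\tag{2}$$

So, in the definition of $X^T$, the last equation of (1) can be replaced by

$$(A-\alpha K)\sum_{t=0}^\infty\alpha^tx_t=c .\tag{3}$$

Letting $T\to\infty$ in (2) shows that every $\alpha$-convergent feasible program also satisfies (3).

Fix $u\in U_\alpha$ and $v=u(A-\alpha K)-p>0$. Define the *loss* of a program as $L(x)=\sum_t\alpha^tvx_t\in[0,\infty]$. It is finite exactly when $x$ is $\alpha$-convergent. Multiplying (3) by $u$ gives

$$P(x)=uc-L(x).\tag{4}$$

By theorem 1, this also holds for feasible programs that are not $\alpha$-convergent, both sides being $-\infty$. Thus every problem amounts to minimizing $L$. Let $\ell_T$ and $\ell$ be the infima of $L$ on $X^T$ and $X(s)$.

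Suppose $x$ belongs to $X^{T+1}$, or is an $\alpha$-convergent member of $X(s)$. Replace $x_T$ by $\sum_{t\ge T}\alpha^{t-T}x_t$, and all later terms by zero. This preserves $x_0,\dots,x_{T-1}$ and $\sum_t\alpha^tx_t$. By (3), the result is a member of $X^T$ with the same loss. Together with I, this gives

$$0\le\ell_T\le\ell_{T+1}\le\ell<\infty .$$

Any sequence of programs with bounded losses has a termwise convergent subsequence: $v>0$ bounds each coordinate, and a diagonal selection applies. The loss of the limit is at most the lower limit of the losses along that subsequence, by Fatou's lemma for series.

Apply this first to a minimizing sequence in the closed set $X^T$. It shows that (1) has an optimal solution. Apply it next to the chosen solutions $x^T$, whose losses are $\ell_T\le\ell$. This gives a limit $x^*$ as in (ii). Each equation of (0:1) holds for $x^T$ once $T$ is large, so $x^*\in X(s)$. Hence

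$$\ell\le L(x^*)\le\lim_{T\to\infty}\ell_T\le\ell .$$

Equality holds throughout, and (4) gives (i) and (iii). ∎

## 4. APPENDIX: REMOVING ASSUMPTION III

The proof of the main theorem is now complete. This appendix proves the conjecture, made in [6, section 1], that III is unnecessary.

**Theorem 3:**

The conclusion of theorem 1 holds under II alone. The conclusions of theorem 2 hold under I and II alone.

**Proof:**

Assumption III was used only to find one safe point of $U$. Keep the notation of the proof of theorem 1. We construct such a point from II.

For each $\lambda\in(0,\alpha]$, scaling a point of $U_\lambda$ gives a solution $(z,\theta)$ of

$$z(A-\lambda K)-\theta p\ge e,\qquad\theta\ge1 .$$

Write $z$ as a difference of nonnegative vectors and introduce surplus variables. The resulting standard form system has full row rank and has a basic feasible solution. There are finitely many choices of basic columns, so one choice is a feasible basis along a sequence $\lambda_j\downarrow0$.

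By Cramer's rule, the corresponding $u(\lambda)=z(\lambda)/\theta(\lambda)$ is a rational function of $\lambda$. It satisfies

$$v(\lambda):=u(\lambda)(A-\lambda K)-p>0\qquad\text{at every }\lambda=\lambda_j .\tag{1}$$

Expand both functions in Laurent series at zero, for a suitable $N\ge0$:

$$u(\lambda)=\sum_{i\ge-N}\lambda^iu_i,\qquad v(\lambda)=\sum_{i\ge-N}\lambda^iv_i .$$

By (1), each component of $v$ has a positive first nonzero coefficient. Fix $\lambda=\lambda_j$ so small that both series converge absolutely and, in each component of $v$, the first nonzero term exceeds the sum of the absolute values of the others. Every partial sum of the series for $v(\lambda)$ is then nonnegative.

Let $u^k=\sum_{-N\le i\le k}\lambda^iu_i$, so that $u^{-N-1}=0$. Compare coefficients in the definition of $v(\lambda)$ and sum through degree $k$. This gives

$$u^kA-\lambda u^{k-1}K\ \ge\ \begin{cases}0,&k<0,\\ p,&k\ge0.\end{cases}\tag{2}$$

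For $k<0$, feasibility and (2) imply

$$u^kAx_t\ge\lambda u^{k-1}Ax_{t+1}-\lambda u^{k-1}b .$$

Induction from $u^{-N-1}=0$ shows that $u^{-1}Ax_t$ is bounded below in $t$. Since $y_t\ge0$, the vector $u^{-1}$ is safe.

For $k\ge0$, (2) and (2:2) show that $u^k$ is safe whenever $u^{k-1}$ is. So all these $u^k$ are safe. They converge to $u(\lambda)$, which lies in the open set $U_\lambda$. Hence some $u^k$ is a safe point of $U$. ∎

The following example shows that theorem 3 covers problems excluded by III.

**Example:**

Take any $0<\alpha<1$ and

$$A=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\quad K=\begin{bmatrix}1&0&0\\0&-1&0\end{bmatrix},\quad p=(1,0,0),\quad b=\binom01,\quad s=\binom10 .$$

The constant program $x_t=(1,1,0)^{\mathsf T}$ is feasible, so I holds. The vector $(-2/\lambda,\,3/\lambda^2)$ lies in $U_\lambda$, so II holds. Every $u\in U$ has a negative first component, and hence $uAx_t<0=\min(0,px_t)$ for this program. Thus (1:1) fails, and so does III.
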